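# A Short Proof of Local Super-linear Convergence for Newton-type Methods in Metric Spaces, with a Sign Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The main result of Pinta's poster [4, Theorem 1] concerns an equation $F(x)=0$, where $F$ maps a subset of a metric space to $\mathbb{R}^n$. It asserts that a Newton-type method started near a zero converges super-linearly, provided that $F$ is Newton differentiable there and the inverses used by the method are uniformly bounded. This note proves the result by a single induction, without the fixed point theory used in [5]. The induction also gives contraction factors that are the same for all runs started near the zero. One sign in the printed definitions has to be corrected first, since otherwise the statement fails for $F(x)=x$. The proof covers a correction either in the definition of differentiability or in the Newton step.

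## Algebra

Throughout, $(\mathbb{M},\operatorname{dist})$ is a metric space, not necessarily complete. Write $S(\mathbb{M})$ for the set of mappings $H:\mathbb{M}\times\mathbb{M}\to\mathbb{R}^n$ with $H(x,x)=0$ for every $x$.

**Definition 1** *A mapping $H\in S(\mathbb{M})$ is* invertibly compatible *if it comes with a mapping $H^{-1}:\mathbb{M}\times\mathbb{R}^n\to\mathbb{M}$ such that, for some $m\ge 0$, all $x,y\in\mathbb{M}$ and all $v,w\in\mathbb{R}^n$,*

$$H^{-1}(x,0)=x, \tag{1}$$

$$\operatorname{dist}\big(H^{-1}(x,v),H^{-1}(y,w)\big)\le m\,\|v-w-H(x,y)\|. \tag{2}$$

*These mappings $H$ form the set $GS(\mathbb{M})$, and $\|H^{-1}\|$ is the infimum of the admissible $m$.*

Passing to the infimum shows that (2) holds for every $m\ge\|H^{-1}\|$.

The poster displays only (2) and does not define the symbol $H^{-1}$. Condition (1) comes from the author's full definition [5, Definition 2.2]. It holds automatically if $H^{-1}(x,\cdot)$ inverts $H(x,\cdot)$. It cannot be omitted, because every constant mapping satisfies (2).

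## Newton Differentiability

**Definition 2** *A function $F:U\subseteq\mathbb{M}\to\mathbb{R}^n$ is* pointwise Newton differentiable at $\bar x\in U$*, with* Newton differential $\mathcal{H}F:U\rightrightarrows S(\mathbb{M})$*, if*

$$\lim_{x\to\bar x}\ \sup_{H\in\mathcal{H}F(x)}\frac{\|F(\bar x)-F(x)-H(x,\bar x)\|}{\operatorname{dist}(x,\bar x)}=0. \tag{3}$$

This is where the sign is corrected: the numerator in [4, 5] is $\|F(x)-F(\bar x)-H(x,\bar x)\|$. With that numerator the convergence theorem is false, as Example 2 below shows. The sign in (3) is the one required by [4, Proposition 1] and [5, Proposition 3.5], which assign to a smooth $F$ the Newton differential $(y,z)\mapsto F'(x)(z-y)$.

For $t>0$, let $\omega(t)$ be the supremum of the quotient in (3) over all $x\in U$ with $0<\operatorname{dist}(x,\bar x)\le t$ and all $H\in\mathcal{H}F(x)$, with $\sup\emptyset=0$. Then $\omega$ is nondecreasing, and (3) says that $\omega(t)\to0$ as $t\downarrow0$. Whenever $\omega(t)$ is finite,

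$$\|F(\bar x)-F(x)-H(x,\bar x)\|\le\omega(t)\operatorname{dist}(x,\bar x) \tag{4}$$

for all $x\in U$ with $\operatorname{dist}(x,\bar x)\le t$ and all $H\in\mathcal{H}F(x)$. This includes $x=\bar x$, where both sides vanish.

**Definition 3** *A sequence $\{x^k\}_{k\in\mathbb{N}}$ in $U$ is generated by the* Newton-type method *if, for every $k$,*

$$x^{k+1}=H_k^{-1}\big(x^k,-F(x^k)\big)\quad\text{for some } H_k\in\mathcal{H}F(x^k)\cap GS(\mathbb{M}). \tag{5}$$

The availability of some $H_k$ at each iterate is the properness assumption of [4]. As in [5, Definition 1.8], a sequence converging to $\bar x$ does so *super-linearly* if $\operatorname{dist}(x^{k+1},\bar x)\le c_k\operatorname{dist}(x^k,\bar x)$ for all $k$, with $c_k\to0$.

## Main Result

**Theorem 1** *Let $F:U\subseteq\mathbb{M}\to\mathbb{R}^n$ and $\mathcal{H}F$ satisfy (3) at a point $\bar x\in U$ with $F(\bar x)=0$. Suppose that there is $\Omega\in(0,\infty)$ with $\|H^{-1}\|\le\Omega$ for all $x\in U$ and $H\in\mathcal{H}F(x)\cap GS(\mathbb{M})$. Then there is $r>0$ such that every sequence generated by (5) with $\operatorname{dist}(x^0,\bar x)\le r$ converges super-linearly to $\bar x$. The same factors $c_k$ serve for all these sequences.*

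*Proof.* Choose $r>0$ with $\Omega\,\omega(r)\le\frac12$ and put $c_k=\Omega\,\omega(2^{-k}r)$, so that $c_k\le\frac12$ and $c_k\to0$. If $\operatorname{dist}(x^k,\bar x)\le2^{-k}r$, as is the case for $k=0$, then

$$
\begin{aligned}
\operatorname{dist}(x^{k+1},\bar x)
&=\operatorname{dist}\big(H_k^{-1}(x^k,-F(x^k)),\,H_k^{-1}(\bar x,0)\big)&&\text{by (5) and (1)}\\
&\le\Omega\,\|F(\bar x)-F(x^k)-H_k(x^k,\bar x)\|&&\text{by (2) and }F(\bar x)=0\\
&\le c_k\operatorname{dist}(x^k,\bar x)&&\text{by (4)}\\
&\le 2^{-(k+1)}r.
\end{aligned}
$$

By induction these inequalities hold for every $k$, giving both the convergence and the rate. ∎

**Earlier work.** The closest earlier argument is the one leading to [5, Theorem 4.5], which has two stages. To obtain convergence, it shows that the Newton operator is a set-valued quasi-contraction (Propositions 4.2 and 4.4 there). It then applies a Banach-type fixed point theorem (Theorem 1.16), whose proof uses a lemma on intersections of balls (Lemma 1.6). The rate is derived in a second stage.

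Above, the radii $2^{-k}r$ and the factors $c_k$ are fixed before the iteration starts. The inequality that carries the induction is therefore already the super-linear estimate, and neither these four auxiliary results nor the second stage is needed.

The simplification lies in this arrangement, and the ingredients are known. The idea of writing $\bar x=H^{-1}(\bar x,0)$ and applying (2) is Pinta's. It appears in the proof of [5, Proposition 4.2], which is also where the sign discrepancy enters that argument. Combining bounded inverses with a small linearization error to contract the distance to a zero is the classical argument for nonsmooth Newton methods in linear spaces. See Kummer [3], Qi and Sun [6], and the accounts in [1, Section 14.1] and [2].

**Remark 1 (The other sign correction).** One may instead keep the numerator printed in [4] and correct the step. A function $F$ satisfies the printed differentiability condition exactly when $-F$ satisfies (3) with the same $\mathcal{H}F$. Theorem 1 applied to $-F$ thus gives, under the poster's hypotheses, the same conclusion for $x^{k+1}=H_k^{-1}(x^k,F(x^k))$. The two corrected statements are equivalent.

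**Remark 2 (The domain).** If $U$ is a neighbourhood of $\bar x$, take $r$ so small that $U$ contains the closed ball of radius $r$ about $\bar x$. The induction then shows that no step leaves $U$, so a proper iteration can be continued indefinitely.

**Remark 3 (Quasi-metrics and weak differentiability).** The proof uses neither symmetry nor the triangle inequality. It therefore applies unchanged to the quasi-metric spaces of [5], where $x\to\bar x$ means $\operatorname{dist}(x,\bar x)\to0$. If the limit in (3) is a number $c$ with $c\,\Omega<1$, replace $\frac12$ by any $q\in(c\,\Omega,1)$ and $2^{-k}$ by $q^k$. The same lines give linear convergence, with $c_k\le q$ and $c_k\to c\,\Omega$. This recovers the sign-corrected form of [5, Corollary 4.3].

## Euclidean Spaces

The first example, based on [4, Example 1], shows that the corrected definitions describe the usual Newton method.

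**Example 1** Let $\mathbb{M}=\mathbb{R}^n$. For an invertible matrix $T$, put

$$H_T(x,y)=T(y-x),\qquad H_T^{-1}(x,v)=x+T^{-1}v.$$

Condition (1) is clear, and the identity

$$H_T^{-1}(x,v)-H_T^{-1}(y,w)=T^{-1}\big(v-w-H_T(x,y)\big)$$

gives (2) with $\|H_T^{-1}\|=\|T^{-1}\|$. For $\mathcal{H}F(x)=\{H_{T(x)}\}$, condition (3) becomes

$$F(x)-F(\bar x)-T(x)(x-\bar x)=o(\|x-\bar x\|),$$

and (5) becomes $x^{k+1}=x^k-T(x^k)^{-1}F(x^k)$. When the matrices $T(x)^{-1}$ are uniformly bounded, Theorem 1 is the familiar local convergence theorem for the semismooth Newton method.

The second example shows that a correction is unavoidable.

**Example 2** Let $\mathbb{M}=U=\mathbb{R}$, $F(x)=x$ and $\bar x=0$. Take $T=-1$ in Example 1, so that

$$H(x,y)=x-y,\qquad H^{-1}(x,v)=x-v,\qquad\|H^{-1}\|=1,$$

and set $\mathcal{H}F(x)=\{H\}$ for all $x$. The printed remainder $F(x)-F(0)-H(x,0)$ vanishes identically, so every hypothesis of [4, Theorem 1] holds as printed. However, the printed iteration is

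$$x^{k+1}=H^{-1}(x^k,-x^k)=2x^k,$$

which diverges for every $x^0\ne0$. No other choice of $H^{-1}$ is possible, because (1) and (2) with $y=x-v$ and $w=0$ force $H^{-1}(x,v)=x-v$.

## Conclusions

Once the signs in the remainder and in the step agree, inequality (2) bounds the error after a Newton step by a multiple of the remainder in (3). With uniformly bounded inverses, one induction over the radii $2^{-k}r$ turns this bound into local super-linear convergence. The zero is given in advance, so neither completeness nor a fixed point theorem is required. The existence of a zero, which is the subject of the separate Kantorovich-type statement [4, Theorem 2], is not treated here.
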